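# Short Proofs for Smooth Relative Regret Approximations by Bracketing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ailon, Begleiter and Ezra showed that a near-linear number of pairwise preference queries suffices to estimate the loss of every ranking relative to a fixed one, with error at most $\varepsilon$ times the distance between the two. This gives a query efficient $(1+\varepsilon)$-approximation for learning to rank under adversarial noise.

We give a short, self-contained proof of this theorem, for the same sampling scheme and a smaller sample size. Among the pairs at a given distance scale, we trap the inversions between two sets that depend only on the elements that moved far. A Chernoff bound and a geometric series finish the proof.

The same tools prove the other two constructions in that work, for bounded disagreement coefficient and for clustering with side information. They also reduce the factor $\varepsilon^{-3}$ in the ranking and clustering bounds to $\varepsilon^{-2}$, as those authors conjectured.

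## 1 Introduction

A pool based active learner pays for each label it sees, and so must decide which instances are worth asking about. Ailon, Begleiter and Ezra (2014), henceforth ABE, base this decision on a current *pivotal* hypothesis. They sample so that the loss of every competitor, relative to the pivot, is known up to $\varepsilon$ times its distance from the pivot. They call such an estimator a smooth relative regret approximation (SRRA). Repeatedly moving the pivot to the minimizer of an SRRA yields a nearly optimal hypothesis.

The analysis of this iteration takes a few lines. The difficulty is to show that a small sample gives an SRRA. The result that ABE single out as their main one is that $n$ items can be ranked within a factor $1+O(\varepsilon)$ of the optimal loss using $O(\varepsilon^{-3}n\log^4 n)$ preference queries. It rests on their theorem that $O(\varepsilon^{-3}\log^3 n)$ samples per item and distance scale give an SRRA. (All comparisons refer to the arXiv version of their paper.)

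The only proof of that theorem known to us is theirs. It charges each inversion to one of its endpoints, groups the endpoints by displacement, and splits the inversions charged to each group into three kinds. Two kinds are handled by Hoeffding bounds, after classifying permutations by footrule distance and group size. The third needs a separate regularity property of the sample.

We keep one idea from that proof: a permutation has a short description once its small displacements are erased. We then argue differently. We group pairs by their distance in the pivot, which does not depend on the competing permutation. Within a group, the short description determines a subset and a superset of the inversions, and these differ by few pairs. Sample weight is monotone under inclusion, so it suffices to estimate these two sets. The charging scheme, the three kinds of inversions and the regularity property are no longer needed, and the sample size drops to $O(\varepsilon^{-3}\log n)$.

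The general devices we use are classical. They are bracketing and chaining (Dudley, 1978; Ossiander, 1987) and the union bound by description length (Blumer et al., 1987). The estimators and the iteration are due to ABE. Our contribution is the choice of brackets and descriptions.

Section 2 sets up notation and the probabilistic tools. Sections 3, 4 and 5 treat the three constructions of ABE, in their order. Section 6 improves the dependence on $\varepsilon$ for ranking, and Section 7 concludes. **The proof of the main result, Theorem 7 with Corollary 8, needs only Sections 2 and 4.**

## 2 Definitions and Notation

Let $\mathcal X$ be an instance space with a distribution $\mathcal D$ and a fixed labeling $Y:\mathcal X\to\{0,1\}$. Let $\mathcal C$ be a class of functions $\mathcal X\to\{0,1\}$. Write
$$\operatorname{err}(h)=\Pr_{\mathcal D}[h\ne Y],\qquad \operatorname{dist}(h,h')=\Pr_{\mathcal D}[h\ne h'],\qquad \operatorname{reg}_h(h')=\operatorname{err}(h')-\operatorname{err}(h).$$
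The optimal error $\nu$ is attained at $h^*\in\mathcal C$. Throughout, $0<\varepsilon<1/5$ and $n\ge2$, and $c$ is a sufficiently large absolute constant.

### 2.1 Smooth Relative Regret Approximations

A function $f:\mathcal C\to\mathbb R$ is an *$(\varepsilon,\mu)$-SRRA* with respect to $h$ if
$$|f(h')-\operatorname{reg}_h(h')|\le\varepsilon\,(\operatorname{dist}(h,h')+\mu)\qquad\text{for all }h'\in\mathcal C .$$
An $\varepsilon$-SRRA is an $(\varepsilon,0)$-SRRA. For completeness we recall why this notion is useful.

**Theorem 1 (ABE).** *If $h_1$ minimizes an $(\varepsilon,\mu)$-SRRA with respect to $h$, then*
$$(1-\varepsilon)\operatorname{err}(h_1)\le(1+\varepsilon)\nu+2\varepsilon(\operatorname{err}(h)+\mu).$$

**Proof.** From $f(h_1)\le f(h^*)$ we get $\operatorname{err}(h_1)-\nu\le\varepsilon(\operatorname{dist}(h,h_1)+\operatorname{dist}(h,h^*)+2\mu)$. Bound each distance by the sum of the two errors. ∎

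**Corollary 2.** *Let $\mathcal D$ be uniform on $N=n(n-1)$ instances. Suppose that, for every pivot and every $\varepsilon$, $Q(\varepsilon)$ queries give an $\varepsilon$-SRRA with probability at least $1-n^{-3}$. Then $O(Q(1/6)\log n)+Q(\varepsilon)$ queries give a hypothesis of error at most $(1+13\varepsilon)\nu$ with probability at least $1-n^{-2}$.*

**Proof.** Let $T$ be the least integer with $(5/2)^T>N$. Then $T=O(\log n)$ and $T\le n-1$. Starting from any pivot, run $T$ rounds with accuracy $1/6$, each with a fresh sample.

By Theorem 1, a round takes error $x$ to at most $(7\nu+2x)/5$. The error after $T$ rounds is therefore less than $7\nu/3+1/N$. All errors are multiples of $1/N$, so this error is at most $4\nu$, even if $\nu=0$. One more round with accuracy $\varepsilon$ gives error at most $\frac{1+9\varepsilon}{1-\varepsilon}\nu\le(1+13\varepsilon)\nu$. There are at most $n$ rounds in which to fail. ∎

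### 2.2 Stratified Samples and Brackets

For $A\subseteq\mathcal X$ put $|A|=N\Pr_{\mathcal D}[A]$. In a finite uniform pool we take $N$ to be the pool size, so that $|A|$ is the cardinality. In Section 3 we take $N=1$.

Fix the pivot $h$, and let
$$G_1=\{x:h(x)=Y(x)\},\qquad G_2=\mathcal X\setminus G_1,\qquad \Delta=\Delta(h')=\{x:h'(x)\ne h(x)\}.$$
Then $N\operatorname{dist}(h,h')=|\Delta|$ and $N\operatorname{reg}_h(h')=|\Delta\cap G_1|-|\Delta\cap G_2|$.

A *stratified sample* is specified by disjoint sets $I$, the strata, and sample sizes $m_I$. From each stratum of positive measure we draw $m_I$ points according to $\mathcal D$ conditioned on $I$, and give each draw weight $|I|/m_I$. All draws are independent.

For a set $A$ covered by the strata, let $W(A)$ be the total weight of the draws in $A$, so that $\mathbb E\,W(A)=|A|$. Let $w(A)$ be the largest weight $|I|/m_I$ among strata meeting $A$. The labels of the draws determine the estimator
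$$f(h')=N^{-1}\big(W(\Delta\cap G_1)-W(\Delta\cap G_2)\big).\tag{1}$$

Put $Z(A)=W(A\cap G)-|A\cap G|$. Every bound on $Z$ below is asserted for both choices $G=G_1$ and $G=G_2$. With this convention,
$$|Z(\Delta)|\le b\quad\text{implies}\quad N\,|f(h')-\operatorname{reg}_h(h')|\le 2b.\tag{2}$$

Sets $A^-\subseteq A\subseteq A^+$ form a *bracket* for $A$, with *gap* $A^+\setminus A^-$. Since $W$ is monotone,
$$|Z(A)|\le\max_\pm|Z(A^\pm)|+|A^+\setminus A^-|.\tag{3}$$

Our only concentration inequality is the following form of the Chernoff bound.

**Lemma 3.** *Fix $A$ and $t>0$. With probability at least $1-4e^{-t}$,*
$$|Z(A)|\le\eta|A|+w(A)\,t/\eta\qquad\text{for all }\eta\in(0,1].$$

**Proof.** We may assume $|A|>0$ and fix the $\eta$ that minimizes the right side. Let $w=w(A)$ and $\lambda=\pm\eta/w$. The variable $W(A\cap G)$ is a sum of independent terms $\xi\in[0,w]$. Since $e^y\le1+y+y^2$ for $|y|\le1$, each term satisfies $\mathbb Ee^{\lambda\xi}\le\exp((\lambda+\lambda^2w)\mathbb E\xi)$. Hence $\mathbb Ee^{\lambda Z(A)}\le\exp(\eta^2|A|/w)$. Apply Markov's inequality for both signs and both choices of $G$. ∎

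**Lemma 4.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be fixed families of sets, where $\mathcal F_\ell$ has at most $n^{6\ell}$ members. With probability at least $1-n^{-3}$, for all $\ell$, all $A\in\mathcal F_\ell$ and all $\eta\in(0,1]$,*
$$|Z(A)|\le\eta|A|+12\,\ell\,w(A)\,\eta^{-1}\ln n .$$

**Proof.** Use Lemma 3 with $t=12\ell\ln n$. The total failure probability is at most $4\sum_{\ell\ge1} n^{-6\ell}\le n^{-3}$. ∎

## 3 A Finite Uniform Disagreement Coefficient Supplies Brackets

ABE derive their general construction from the relative approximation theorem of Li, Long and Srinivasan (2001). That theorem can be avoided, because a disagreement region is itself the gap of a bracket. The only outside fact we use is the lemma of Sauer (1972): a class of VC dimension at most $d$, where $d\ge1$, induces at most $\sum_{i\le d}\binom bi\le(e(1+b/d))^d$ labelings of any $b$ points.

### 3.1 The Construction

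Let $B(h,r)=\{h'\in\mathcal C:\operatorname{dist}(h,h')\le r\}$, and let $R(h,r)$ be the set of instances on which some two members of $B(h,r)$ disagree. The uniform version of the disagreement coefficient of Hanneke (2007) is
$$\theta=\sup_{h\in\mathcal C}\ \sup_{r>0}\ |R(h,r)|/r .$$
Assume that $\theta<\infty$ and that $\mathcal C$ has VC dimension at most $d$. We may assume $\theta\ge1$, since otherwise all distances vanish.

Fix a pivot $h$ and $\mu,\delta\in(0,1]$, and let $L=\lceil\log_2(1/\mu)\rceil$. The strata are $R(h,\mu)$ and $R(h,2^i\mu)\setminus R(h,2^{i-1}\mu)$ for $1\le i\le L$. Draw $m$ points from each, and define $f$ by (1).

**Theorem 5.** *If $m\ge c\,\varepsilon^{-2}\theta\big(d\ln(2\theta)+\ln\frac{L+1}{\delta}\big)$, then with probability at least $1-\delta$ the function $f$ is an $(\varepsilon,\mu)$-SRRA with respect to $h$.*

### 3.2 The Analysis

We first record a chained form of (3). Let $(A_j^-,A_j^+)$, $1\le j\le J$, be brackets for $A$, and put $A_0^\pm=\emptyset$. The *links of level $j$* are the four sets $A_j^\pm\setminus A_{j-1}^\pm$ and $A_{j-1}^\pm\setminus A_j^\pm$, with matching signs. For $j\ge2$, each lies in the gap of level $j$ or in that of level $j-1$. If $|Z|\le b_j$ on the links of level $j$, then telescoping $Z(A_J^\pm)$ in (3) gives
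$$|Z(A)|\le|A_J^+\setminus A_J^-|+2\sum_{j=1}^J b_j.\tag{4}$$

The next bound goes back to Dudley (1978). Its use inside a disagreement region follows Hanneke and Yang (2015).

**Lemma 6.** *If $K$ members of $\mathcal C$ pairwise disagree with probability more than $\kappa\in(0,1]$ under some distribution, then $K\le(11/\kappa)^{2d}$.*

**Proof.** Let $K\ge2$. By a union bound, $b=\lceil2\kappa^{-1}\ln K\rceil$ random points distinguish all $K$ members with positive probability. With $x=(\ln K)/d$, Sauer's lemma gives $e^x\le e(2+2x/\kappa)\le(4e/\kappa)e^{x/2}$. Hence $e^x\le(11/\kappa)^2$. ∎

**Proof of Theorem 5.** Let $\alpha=2^{-J}$ be the largest power of two not exceeding $\varepsilon/148$, and let $t=26d\ln(2\theta)+\ln\frac{L+1}\delta$. For large $c$ we have $m\ge\theta t/\alpha^2$.

Fix $r=2^i\mu$ with $0\le i\le L$. The set $R=R(h,r)$ is a union of strata and has measure at most $\theta r$. Thus $w(A)t\le\alpha^2r$ for every $A\subseteq R$.

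For $1\le j\le J$ put $\rho_j=r(2\theta)^{-j}$. Let $H_j$ be a maximal subset of $B(h,r)$ with pairwise distances exceeding $\rho_j$. By Lemma 6, applied to $\mathcal D$ conditioned on $R$, it has at most $(11\theta(2\theta)^j)^{2d}\le(2\theta)^{10dj}$ members. (If $|R|=0$, it has one.)

Given $h'\in B(h,r)$, choose $g_j\in H_j$ within distance $\rho_j$ of $h'$. The two differ only inside $E_j=R\cap R(g_j,\rho_j)$. Hence
$$A_j^-=\Delta(g_j)\setminus E_j,\qquad A_j^+=\Delta(g_j)\cup E_j$$
is a bracket for $\Delta(h')$, and its gap has measure at most $\theta\rho_j\le2^{-j}r$. Since also $|A_1^+|\le 3r/2$, every link of level $j$ has measure at most $4\cdot2^{-j}r$.

As $h'$ varies, at most $4(2\theta)^{20dj}$ links of level $j$ arise. Apply Lemma 3 to each, with $jt$ in place of $t$ and $\eta=\alpha(3/2)^j\le1$. The total failure probability is at most $16\sum_j(2\theta)^{-6dj}\,\frac{\delta}{L+1}\le\frac\delta{L+1}$. Outside this event, (4) gives, for all $h'\in B(h,r)$,
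$$|Z(\Delta(h'))|\le\alpha r+2\alpha r\sum_{j\ge1}\Big(4(3/4)^j+j(2/3)^j\Big)=37\alpha r .$$

Take a union bound over $i$. Every $h'\in\mathcal C$ lies in one of these balls with $r\le2(\operatorname{dist}(h,h')+\mu)$, so (2) completes the proof. ∎

This proof uses the bound $\theta$ at every radius, as the hypothesis of the theorem allows. It does not recover ABE's side remark that the supremum defining $\theta$ may be restricted to $r\ge\nu$.

## 4 Application #1: Ranking from Pairwise Preferences

When all preferences are known, finding the best ranking is the minimum feedback arc set problem in tournaments, for which Kenyon-Mathieu and Schudy (2007) gave an approximation scheme. Ailon (2012) obtained a $(1+\varepsilon)$-approximation from $n\operatorname{poly}(\log n,1/\varepsilon)$ queries by divide and conquer. The SRRA of ABE controls all permutations at once, so it also applies when the search is confined to a subclass of them.

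### 4.1 Problem Definition

The pool $\mathcal X$ consists of the $N=n(n-1)$ ordered pairs of distinct elements of $V=\{1,\dots,n\}$, with the uniform distribution. The labels are arbitrary subject to $Y(u,v)=1-Y(v,u)$. A hypothesis is a permutation $\sigma$ of $V$, which predicts $1$ on $(u,v)$ when $\sigma(u)<\sigma(v)$. After renaming the elements, the pivot $\pi$ is the identity. Thus $\Delta(\sigma)$ is the set of ordered pairs inverted by $\sigma$.

### 4.2 A Short Analysis of the SRRA for Ranking

Fix a positive integer $p$. The *scales* are the numbers $s=p,2p,4p,\dots$ below $n$. For each scale let
$$P_s=\{(u,v):s\le|u-v|<2s\}.$$
For each $u$ and $s$, the pairs of $P_s$ with first coordinate $u$ form a stratum, from which we draw $p$ times. Such a stratum has at most $2s$ pairs, so $w(A)\le 2s/p$ for $A\subseteq P_s$. Each pair with $|u-v|<p$ is a stratum by itself, is queried once, and contributes nothing to $Z$. Define $f$ by (1). It uses $O(np\log n)$ queries.

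This is the estimator of ABE. Their displayed formula omits the pairs at distance less than $p$, but these are needed for the unbiasedness they assert. Without them, an adjacent transposition would be invisible to $f$.

**Theorem 7.** *If $p\ge c\,\varepsilon^{-3}\ln n$, then with probability at least $1-n^{-3}$ the function $f$ is an $\varepsilon$-SRRA with respect to $\pi$.*

This includes ABE's choice of $p$, which is of order $\varepsilon^{-3}\log^3n$.

**Proof.** For a permutation $\sigma$, let $\Delta=\Delta(\sigma)$ and $\Delta_s=\Delta\cap P_s$. Call $|\sigma(u)-u|$ the *displacement* of $u$, and let $M(r)$ be the number of elements with displacement more than $r$.

*Few elements move far.* The displacement of $u$ is at most the number of elements inverted with $u$. So the displacements sum to at most $|\Delta|$, as observed by Diaconis and Graham (1977). For any $a>0$ and $x\ge 0$, the scales $s$ with $as<x$ sum to at most $2x/a$. Summing over the elements gives
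$$\sum_s s\,M(as)\le 2|\Delta|/a.\tag{5}$$

*The elements that move far determine a bracket.* Fix a scale $s$ and $0<r\le s/8$. Define a map $\tau:V\to V$, not necessarily a permutation, by
$$\tau(u)=\begin{cases}\sigma(u)&\text{if }|\sigma(u)-u|>r,\\ u&\text{otherwise.}\end{cases}$$
For any map $\phi$ write $\gamma_\phi(u,v)=\phi(\max\{u,v\})-\phi(\min\{u,v\})$. Then $\Delta_s$ is the part of $P_s$ where $\gamma_\sigma<0$, and $|\gamma_\sigma-\gamma_\tau|\le2r$ everywhere. Therefore the sets
$$A^\pm_{s,r}=\{(u,v)\in P_s:\ \gamma_\tau(u,v)<\pm2r\}$$
form a bracket for $\Delta_s$.

A pair in $A^+_{s,r}$ has $\gamma_\pi\ge s$ and $\gamma_\sigma<4r\le s/2$. So it contains one of the $M(s/4)$ elements with displacement more than $s/4$. A pair in the gap also has $|\sigma(u)-\sigma(v)|\le4r$, and since $\sigma$ is injective, each element has at most $8r$ such partners. Counting both orders,
$$|A^+_{s,r}\setminus A^-_{s,r}|\le16\,r\,M(s/4).\tag{6}$$
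If $M(r)=0$, then $M(s/4)=0$ and both sets $A^\pm_{s,r}$ are empty.

*Summing over scales.* Put $\eta=\varepsilon/610$, so that $p\ge\eta^{-3}\ln n$ for large $c$, and take $r=\eta s$. Let $\mathcal F_\ell$ consist of the sets $A^\pm_{s,\eta s}$, over all $\sigma$ and $s$ with $M(\eta s)=\ell$. Such a set is specified by a sign, a scale and $\ell$ pairs $(u,\sigma(u))$. Thus $\mathcal F_\ell$ has at most $2n\cdot n^{2\ell}\le n^{6\ell}$ members.

Suppose the event of Lemma 4 holds. The sets $A^\pm_{s,\eta s}$ have size at most $|\Delta_s|$ plus the size of the gap. So (3) and (6) give, for every $\sigma$ and $s$,
$$|Z(\Delta_s)|\le\eta|\Delta_s|+32\eta\,sM(s/4)+24\eta^2\,sM(\eta s).$$
Summing over $s$ and using (5),
$$|Z(\Delta)|\le(1+256+48)\,\eta|\Delta|=\varepsilon|\Delta|/2 .$$
By (2), $f$ is an $\varepsilon$-SRRA. ∎

Corollary 2 now gives the main result of ABE, with a smaller bound than their $O(\varepsilon^{-3}n\log^4n)$.

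**Corollary 8.** *With probability at least $1-n^{-2}$, a permutation of error at most $(1+13\varepsilon)\nu$ can be found using $O(n\log^3n+\varepsilon^{-3}n\log^2n)$ preference queries.*

## 5 Application #2: Clustering from Pairwise Constraints

Here each label says whether two elements belong together, as in correlation clustering (Bansal, Blum and Chawla, 2004). For $k$ clusters, Ailon and Begleiter (2012) obtained an SRRA from $O(\varepsilon^{-4}k^2\log n)$ samples per element and cluster. ABE reduced this to $O(\max\{\varepsilon^{-2}k^2,\varepsilon^{-3}k\}\log n)$. Both proofs go through a long case analysis of the intersections of two clusterings. We only need to describe each cluster of the pivot by its most common new label and a list of exceptions.

### 5.1 Problem Definition

The pool is as in Section 4, but now $Y(u,v)=Y(v,u)$. A hypothesis is a partition of $V$ into at most $k$ clusters, and predicts $1$ on the pairs within a cluster. We may assume $k\le n$. The pivot $h$ has clusters $V_1,\dots,V_k$ of sizes $n_1\ge\dots\ge n_k$. Indices of empty clusters are omitted below.

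### 5.2 A Short Analysis of the SRRA for Clustering

For $i\le j$ and $u\in V_i$, draw $q$ times from the stratum $\{u\}\times V_j$, giving each draw weight $n_j/q$. The pairs $(u,u)$ are dummy points that belong to no set we estimate. Let $\Delta_{ij}=\Delta\cap(V_i\times V_j)$, and put $\beta_{ii}=1$ and $\beta_{ij}=2$ for $i<j$. The estimator of ABE is
$$f(h')=N^{-1}\sum_{i\le j}\beta_{ij}\big(W(\Delta_{ij}\cap G_1)-W(\Delta_{ij}\cap G_2)\big).$$
By symmetry, the same expression with $|\cdot|$ in place of $W$ equals $\operatorname{reg}_h(h')$.

**Theorem 9.** *If $q\ge c\,\varepsilon^{-2}k\ln n$, then with probability at least $1-n^{-3}$ the function $f$ is an $\varepsilon$-SRRA with respect to $h$.*

**Proof.** View $h'$ as a coloring of $V$ with $k$ colors. Choose a most frequent color in each $V_i$. Call the other elements of $V_i$ *exceptions*, and let $a_i$ be their number. Every element of $V_i$ differs in color from at least $a_i$ elements of $V_i$, so
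$$n_ia_i\le|\Delta_{ii}|.\tag{7}$$

The set $\Delta_{ij}$ is specified by $i$, $j$, the two chosen colors, and a list of $a_i+a_j$ exceptions with their colors. Place it in $\mathcal F_\ell$ for $\ell=\ell_{ij}=a_i+a_j+1$. As $h'$ varies, $\mathcal F_\ell$ receives at most $n^{4+2(\ell-1)}\le n^{6\ell}$ sets.

If $i\le j$ and $\Delta_{ij}\neq\emptyset$, then
$$n_j\ell_{ij}\le2|\Delta_{ii}|+2|\Delta_{jj}|+|\Delta_{ij}|.\tag{8}$$
Indeed, if $a_i+a_j\ge1$, then $\ell_{ij}\le2(a_i+a_j)$, and (8) follows from (7) and $n_j\le n_i$. Otherwise both clusters are monochromatic, so $\Delta_{ij}=V_i\times V_j$ and $n_j\ell_{ij}=n_j\le|\Delta_{ij}|$.

The right sides of (8) sum over $i\le j$ to at most $(2k+3)|\Delta|\le5k|\Delta|$. Put $\eta=\varepsilon/244$, so that $q\ge\eta^{-2}k\ln n$ for large $c$. Since $w(\Delta_{ij})\le n_j/q$, the event of Lemma 4 gives, for all $h'$,
$$\sum_{i\le j}|Z(\Delta_{ij})|\le\eta|\Delta|+\frac{12\ln n}{\eta q}\cdot5k|\Delta|\le61\eta|\Delta| .$$
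There are two choices of $G$, and $\beta_{ij}\le2$. Hence $N|f(h')-\operatorname{reg}_h(h')|\le244\eta|\Delta|=\varepsilon|\Delta|$. ∎

The estimator uses at most $nkq$ queries, so Corollary 2 gives the following.

**Corollary 10.** *With probability at least $1-n^{-2}$, a $k$-clustering of error at most $(1+13\varepsilon)\nu$ can be found using $O\big(nk^2(\log n+\varepsilon^{-2})\log n\big)$ queries.*

## 6 Additional Results: The Dependence on $\varepsilon$

ABE conjectured that $\varepsilon^{-3}$ can be replaced by $\varepsilon^{-2}$ in both applications. Theorem 9 does this for clustering. For ranking, it suffices to chain the brackets already constructed.

**Theorem 11.** *The conclusion of Theorem 7 holds whenever $p\ge c\,\varepsilon^{-2}\ln^2(1/\varepsilon)\ln n$.*

**Proof.** Let $J$ be the least positive integer with $1088J2^{-J}\le\varepsilon$, and put $\alpha=2^{-J}$. Then $\alpha^{-1}=O(\varepsilon^{-1}\ln(1/\varepsilon))$, so $p\ge\alpha^{-2}\ln n$ for large $c$. If $p\ge n$, then $f$ is exact. We may thus assume $J\le p<n$.

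For each scale $s$, use the brackets $A^\pm_{s,r_j}$ with $r_j=2^{-j-2}s$ and $1\le j\le J$. Every link of level $j$ has size at most $8\cdot2^{-j}sM(s/4)$. For $j\ge2$ this follows from (6). For $j=1$, each pair of $A^+_{s,r_1}$ contains one of $M(s/4)$ elements, and each element lies in at most $4s$ pairs of $P_s$.

A link of level $j$ is specified by $s$, $j$, one of four types, and the $\ell=M(r_j)$ pairs $(u,\sigma(u))$ with displacement more than $r_j$. Indeed, these pairs also determine the bracket of level $j-1$. The link is empty if $\ell=0$, and for each $\ell\ge1$ there are at most $4n^{2+2\ell}\le n^{6\ell}$ possibilities.

Lemma 4, with $\eta=2^j\alpha\le1$, therefore bounds $|Z|$ on every link of level $j$ by
$$b_{s,j}=8\alpha\,sM(s/4)+96\alpha\,r_jM(r_j).$$
By (5), $\sum_sb_{s,j}\le256\alpha|\Delta|$ for each $j$. By (5) and (6), the gaps of level $J$ have total size at most $32\alpha|\Delta|$. Summing (4) over the scales gives
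$$|Z(\Delta)|\le(32+512J)\alpha|\Delta|\le\varepsilon|\Delta|/2,$$
and (2) applies. ∎

In particular, $p=O(\varepsilon^{-2}\log^3n)$ always suffices: if $\varepsilon\ge1/n$ then $\ln(1/\varepsilon)\le\ln n$, and otherwise every pair can be queried. By Corollary 2, the total query complexity for ranking is $O(\varepsilon^{-2}n\log^4n)$, which is the conjectured bound.

## 7 Conclusions and Future Work

All three SRRA constructions follow from one Chernoff bound, once the disagreement sets are described or bracketed economically. In the two applications, a disagreement set needs a long description in heavily weighted strata only when the hypothesis is proportionally far from the pivot.

Our bounds concern queries only, and do not address the cost of minimizing $f$. We have not optimized the constants, and we do not know whether the factor $\ln^2(1/\varepsilon)$ in Theorem 11 is necessary.

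## References

N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *Journal of Machine Learning Research*, 13:137–164, 2012.

N. Ailon and R. Begleiter. Active learning of clustering with side information using $\varepsilon$-smooth relative regret approximations. arXiv:1201.6462, 2012.

N. Ailon, R. Begleiter and E. Ezra. Active learning using smooth relative regret approximations with applications. *Journal of Machine Learning Research*, 15:885–920, 2014. Earlier versions: COLT 2012 and arXiv:1110.2136.

N. Bansal, A. Blum and S. Chawla. Correlation clustering. *Machine Learning*, 56:89–113, 2004.

A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39:262–268, 1977.

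R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929, 1978.

S. Hanneke. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015. arXiv:1410.0996.

C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *STOC*, pages 95–103, 2007.

Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62:516–527, 2001.

M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15:897–919, 1987.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.
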